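# Coupling Barriers for Random Coordinate Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Coordinate Langevin Monte Carlo (RC-LMC) is designed for skewed targets, whose coordinate Lipschitz constants lie far below the global constant $L$. Its original analysis uses the contraction of two coupled trajectories, at stepsizes up to $\mu/(8L^2)$. We determine how far this contraction extends. It holds below $2/L$. On skewed strongly log-concave targets it can fail at $(2+o(1))/L$, and it fails for **every** Markovian coupling: two copies of the chain stay apart for $\exp(d^{\Omega(1)})$ iterations.

Exact coordinate updates do not remove the obstruction. On a rotated product measure with condition number 20, the Gibbs sampler mixes in $O(d\log d)$ iterations, yet every Markovian coupling needs $\exp(\Omega(d^{1/3}))$ iterations to bring two copies within distance $c\sqrt d$. We also show that the accuracy bound for RC-LMC survives the loss of contraction and holds up to the coordinate stepsize $1/L_{\max}$.

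## 1 Introduction

Markov chain Monte Carlo is a standard tool for computing with high-dimensional distributions in statistics and machine learning. Many of its algorithms change one coordinate at a time. For a density $p\propto e^{-f}$ on $\mathbb R^d$ with sparse interactions, such an update can be $d$ times cheaper than a gradient evaluation.

Coordinate methods promise a second advantage. The stepsize of Langevin Monte Carlo (LMC) is limited by the Lipschitz constant $L$ of $\nabla f$. A coordinate update sees only the curvature along an axis, whose bound $L_{\max}$ can be as small as $L/d$. Ding, Li, Lu and Wright (2020) introduced RC-LMC with such skewed targets in mind. Their proofs use the fact that two trajectories driven by the same random numbers approach each other. They assume a coordinate stepsize $\tau\le\mu/(8L^2)$, where $\mu$ is the strong convexity constant. They also remark that the underlying coordinate SDE lacks the contraction available for the full Langevin diffusion.

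Later work has sharpened the surrounding picture. Pedrotti and Whalley (2026) obtained first-order bias for LMC without a Lipschitz Hessian. Dalalyan and Karagulyan (2026) bounded its bias by coordinate constants, still for stepsizes below $1/L$. For the Gibbs sampler, Ascolani, Lavenant and Zanella (2024) proved entropy contraction on all smooth strongly log-concave targets. Wasserstein contraction is known under Dobrushin's weak dependence condition (Wang and Wu, 2014).

One may therefore hope that a better coupling, or a better metric, gives contraction at stepsizes of order $1/L_{\max}$. This is true for Gaussians, in the norm defined by the precision matrix. It would matter in practice too, since coupled chains are the basis of unbiased MCMC (Jacob, O'Leary and Atchadé, 2020). We show that it is false in general. With $\kappa=L/\mu$ and $\kappa_{\max}=L_{\max}/\mu$, our results are:

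1. (Theorem 4.1) For every $\kappa\ge20$ there are targets on which all Markovian couplings of the Gibbs sampler keep two copies at distance $\Omega(\sqrt d)$ for $\exp(\Omega(d^{1/3}))$ iterations, although the chain mixes in $O(d\log d)$ iterations. The lower bound also holds for the coordinate SDE with $\tau\ge100/L$.
2. (Theorem 4.2) RC-LMC has a barrier of the same kind. When $\log\kappa\ll\kappa_{\max}\ll\kappa$, it appears at $\tau=(2+o(1))/L$. The constant 2 is sharp.
3. (Theorem 4.3) RC-LMC remains accurate for all $\tau\le1/L_{\max}$, and reaches Wasserstein error $\epsilon$ at cost $\widetilde O(d^2\kappa_{\max}/(\mu\epsilon^2))$. Ding et al. left open whether the LMC estimate of Durmus, Majewski and Miasojedow (2019) has a coordinate counterpart. This supplies one.

Three remarks place these results in context.

(a) The closest precedent is due to Kumar and Ramesh (2001), who proved that Markovian couplings of the rapidly mixing Jerrum–Sinclair chain on matchings can take exponential time. Burdzy and Kendall (2000) gave chains with no efficient Markovian coupling. Particular couplings are known to fail for spin glasses (Bernard, Chanal and Krauth, 2010) and for random walk Metropolis (Papp and Sherlock, 2022). We know of no earlier superpolynomial lower bound against all Markovian couplings for a rapidly mixing sampler of a well-conditioned log-concave target.

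(b) The barrier concerns couplings built one update at a time. It does not cover couplings that look ahead, or estimates with a large enough additive error, such as Theorem 4.3. The condition numbers are fixed as $d\to\infty$, and we have not optimized the exponents of $d$.

(c) Our proofs borrow the perturbed test functions of Papanicolaou, Stroock and Varadhan (1977) and the drift argument of Hajek (1982). We also use convex envelopes of paraboloids, as in Azagra, Le Gruyer and Mudarra (2018).

Section 2 defines the samplers and their couplings. Section 3 collects notation and known results. Section 4 states the theorems, and the Appendix contains the proofs.

## 2 Random coordinate samplers and their couplings

At iteration $m$, each sampler draws $r$ uniformly from $\{1,\dots,d\}$ and sets $x^{m+1}=x^m+Xe_r$. The samplers differ in the displacement $X$.

- **RC-LMC** takes $X=-\tau\,\partial_rf(x^m)+\sqrt{2\tau}\,\xi$, with $\xi\sim\mathcal N(0,1)$.
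- **The coordinate SDE** takes $X=X_\tau$, where
$$\mathrm dX_s=-\partial_rf(x^m+X_se_r)\,\mathrm ds+\sqrt2\,\mathrm dB_s,\qquad X_0=0.\tag{1}$$
- **The Gibbs sampler** draws the new coordinate from its conditional law under $p$. This is (1) with $\tau=\infty$.

In the notation of Ding et al., $\phi_i=1/d$ and $\tau=h_i=dh$. We write $P$ for the transition kernel of the sampler under discussion.

An **adapted coupling** is a process $(x^m,y^m)$, adapted to a filtration $(\mathcal F^m)$, such that conditionally on $\mathcal F^m$,
$$x^{m+1}\sim P(x^m,\cdot),\qquad y^{m+1}\sim P(y^m,\cdot).$$
The joint law of the two updates may depend on $f$ and on the whole past, and the two chains may update different coordinates. Every Markovian coupling is adapted. Examples include common random numbers, reflection couplings and one-step maximal couplings.

## 3 Notations, assumptions and classical results

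We write $W$ for the Wasserstein-2 distance, $q_m$ for the law of $x^m$, and $W_m=W(q_m,p)$. Scalar functions act on vectors entrywise.

**Assumption 3.1.** The function $f$ is twice continuously differentiable, and for all $x$ and $i$,
$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \partial_{ii}f(x)\le L_{\max}.$$

In our examples $d$ is a power of two, and $V$ is a normalized Hadamard matrix. Its columns $v_1,\dots,v_d$ are orthonormal and have entries $\pm d^{-1/2}$.

**Theorem 3.1.** Let Assumption 3.1 hold.

- (Ding et al., 2020) If $\tau\le\mu/(8L^2)$, then RC-LMC satisfies
$$W_m\le e^{-\mu\tau m/(4d)}W_0+5\kappa_{\max}\sqrt{\tau d}.$$
- (Ascolani et al., 2024) For every law $q$, the Gibbs sampler satisfies
$$\mathrm{KL}(qP\,\|\,p)\le\Big(1-\frac1{\kappa d}\Big)\mathrm{KL}(q\,\|\,p).\tag{2}$$

The contraction of RC-LMC is elementary. Couple two updates through the same $(r,\xi)$, and put $\Delta=x-y$ and $g=\nabla f(x)-\nabla f(y)$. The standard inequalities $|g|^2\le L\,\Delta\cdot g$ and $\Delta\cdot g\ge\mu|\Delta|^2$ give, for $\tau<2/L$,
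$$\mathbb E|\Delta'|^2=|\Delta|^2-\frac{2\tau}d\Delta\cdot g+\frac{\tau^2}d|g|^2\le\Big(1-\frac{\mu\tau(2-\tau L)}d\Big)|\Delta|^2.\tag{3}$$

## 4 Main results

We treat the exact dynamics in Section 4.1 and RC-LMC in Sections 4.2 and 4.3. Section 4.4 shows that (3) is tight.

### 4.1 Coupling of the coordinate SDE and the Gibbs sampler

**Theorem 4.1.** Fix $\mu,L$ with $\kappa\ge20$, and fix $\tau\in[100/L,\infty]$. There are a smooth function $\Psi:\mathbb R\to\mathbb R$, with $\mu\le\Psi''\le L$ and bounded third derivative, and constants $c,C>0$ such that the following holds for all large powers of two $d$. Let
$$f(x)=\sum_{j=1}^d\Psi\big((Vx)_j\big),$$
and draw $x^0,y^0$ independently from $p$.

(a) Every adapted coupling of the chain (1) satisfies, for all $T\ge0$,
$$\mathbb P\Big(\min_{m\le T}|x^m-y^m|\le c\sqrt d\Big)\le(T+1)e^{-cd^{1/3}}.$$

(b) If $\tau=\infty$ and $m\ge Cd\log d$, then $\mathbb E\|P^m(x^0,\cdot)-P^m(y^0,\cdot)\|_{\rm TV}\le4/d$.

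The proof is in Appendix B. The target is a rotated product of copies of one fixed distribution, and its Hessian is Lipschitz with a constant independent of $d$.

The equality in (3) suggests the mechanism. We take $\Psi''$ periodic with a short period, so the eigenvalues of the Hessian switch between $\mu$ and $L$ faster than $\Delta$ can respond. The negative term then sees the mean of $\Psi''$, while the positive term sees its mean square, which can be much larger. The proof shows that no choice of coupling cancels the positive term.

### 4.2 Coupling of RC-LMC

**Theorem 4.2.** Fix $2\mu\le L_{\max}<L$ and a stepsize satisfying
$$\tau_*:=\frac{2}{L-L_{\max}}\Big(1+\frac{12\log(e\kappa)}{\kappa_{\max}-1}\Big)<\tau\le\frac1{L_{\max}}.\tag{4}$$
There is $c>0$ such that, for all large powers of two $d$, some smooth $f$ satisfying Assumption 3.1 and some isotropic Gaussian $q_0$ have the following property. If $x^0,y^0$ are drawn independently from $q_0$, every adapted coupling of RC-LMC satisfies, for all $T\ge0$,
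$$\mathbb P\Big(\min_{m\le T}|x^m-y^m|\le c\,d^{1/6}\Big)\le(T+1)e^{-cd^{1/9}}.$$

The proof is in Appendix C. If $\log\kappa\ll\kappa_{\max}\ll\kappa$, then $\tau_*=(2+o(1))/L$. Even for $\kappa_{\max}=2$, we have $\tau_*=O(\log\kappa)/L$ as $\kappa\to\infty$. The barrier therefore occurs at arbitrarily small values of $\tau L_{\max}$. In this example the Lipschitz constant of the Hessian is finite but grows with $d$.

### 4.3 Convergence of RC-LMC beyond the threshold

**Theorem 4.3.** Let Assumption 3.1 hold, let $\tau\le1/L_{\max}$, and let $q_0$ have a finite second moment. With $E_0=\mathbb Ef(x^0)-\min f$, RC-LMC satisfies
$$W_m^2\le e^{-\mu\tau m/(2d)}\big(W_0^2+8\tau E_0\big)+22\,\kappa_{\max}\tau d.$$

The proof is in Appendix D. For $\epsilon^2\le d/\mu$, the choice $\tau=\epsilon^2/(44\kappa_{\max}d)$ gives the cost stated in the introduction. The global constant $L$ does not appear. In particular, every stepsize in (4) comes with an accuracy guarantee.

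### 4.4 Tightness of the contraction bound

The barriers rule out a repair by changing the metric, as is done in coarse Ricci curvature (Ollivier, 2009) or with concave distance functions (Eberle, 2016).

**Corollary 4.1.** Consider the setting of Theorem 4.1 with $k=d^{1/3}$, or of Theorem 4.2 with $k=d^{1/9}$. Let $A\ge2$. Let $\varrho\ge0$ be continuous, with $\mathbb E\varrho(x^0,y^0)\le A$ and with $\varrho(x,y)\ge1/A$ whenever $|x-y|\ge1$. Suppose that every pair $(x,y)$ admits a one-step coupling with
$$\mathbb E\varrho(x',y')\le(1-1/A)\,\varrho(x,y).$$
Then $A\ge e^{c'k}$ for all large $d$, where $c'>0$ does not depend on $d$ or $\varrho$.

The proof is in Appendix E.

We can now compare RC-LMC with LMC. Suppose $1+12\log(e\kappa)\le\kappa_{\max}\le\kappa/2$, so that $\tau_*\le8/L$. For $8/L<\tau\le1/L_{\max}$, no contraction rate of order $1/\mathrm{poly}(d)$ holds over the class. For $\tau\le8/L$, take $f=\mu|x|^2/2$. Under any coupling,
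$$\mathbb E(x^m-y^m)=(1-\mu\tau/d)^m(x^0-y^0),$$
so halving the expected distance takes at least $\kappa d/16$ iterations.

Thus, over $\tau\le1/L_{\max}$, the best worst-case Euclidean contraction rate is $\Theta(1/(\kappa d))$ per partial derivative, attained by (3) at $\tau=1/L$. This is also the rate of LMC. Skewness improves the accuracy guarantee of RC-LMC, but not its worst-case contraction.

## Appendix A. A barrier for adapted couplings

Replacing $x$ by $\sqrt a\,x$ maps each sampler to the same sampler with curvatures divided by $a$ and stepsize $a\tau$. We use this to normalize the mean curvature of our examples to one.

Let $\psi$ be smooth and convex, with $\psi(s)-s^2/2$ periodic of period 1. Put
$$\chi(s)=\psi'(s)-s,\qquad \Sigma=\int_0^1\chi'(s)^2\,\mathrm ds,\qquad G(s,t)=\psi'(s+t)-\psi'(s).$$
The function $\chi$ is periodic with mean zero, and $\chi'\ge-1$. Its oscillation is therefore at most 1, so $|\chi|\le1$ and $|G(s,t)-t|\le1$. A bar will denote the average over $s\in[0,1]$.

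For a length $\ell>0$, define
$$z=Vx/\ell,\qquad \tilde z=Vy/\ell,\qquad u=\tilde z-z,\qquad k=(\ell^2d)^{1/3}.$$
One step has the form $z\mapsto z+\delta v_r$ and $\tilde z\mapsto\tilde z+\tilde\delta v_{\tilde r}$. Write
$$M(z)=\sum_i\mathbb E[\delta\mid r=i]\,v_i,\qquad B=\tilde\delta v_{\tilde r}-\delta v_r,\qquad\sigma^2=\mathbb E|B|^2.$$

**Proposition A.1.** Fix $\psi$ and positive constants $\gamma,a_0,C_0,\omega$ with $\omega\gamma\Sigma>2$. There are $\eta\in(0,1)$, $c>0$ and $d_0$, depending only on these, such that the following holds whenever $d\ge d_0$ and $d^{-1/3}\le\ell\le\eta$. Suppose that for all $z,\tilde z$ in a Borel set $\mathcal R$, and every coupling of one step,

- (R1) $\ell^2|z|^2\le C_0d$;
- (R2) $|M(z)+\gamma\psi'(z)|\le\eta\sqrt d$;
- (R3) $|\ell^2\,\mathbb E\delta^2-2a_0|\le\eta$;
- (R4) $\mathbb E\exp(\ell^2\delta^2/C_0)\le e^k$;
- (R5) $\sigma^2\ge\frac{\omega\gamma^2}d\big(|G(z,u)|^2-\frac34|u|^2\big)-\eta$.

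Let $\mathcal G_T$ be the event that both chains stay in $\mathcal R$ up to time $T$, and that $|u_j^0|\ge1$ for at least half of the indices $j$. Then every adapted coupling satisfies
$$\mathbb P\Big(\mathcal G_T\cap\Big\{\min_{m\le T}|u^m|\le c\sqrt d\Big\}\Big)\le(3T+1)e^{-ck}.$$

### A.1 Proof of Proposition A.1

The proposition follows from a drift estimate.

**Lemma A.1.** For suitable $\eta$ and $d_0$, there are constants $s_0\in(0,1]$, $\nu\in(0,s_0^2/8)$ and $c_0>0$, and bounded functions $\rho(t)$ and $N(z,u)$, with the following properties.

(i) We have $\min(t^2,s_0^2)\le\rho(t)\le t^2$ and $|N-R|\le\nu$, where $R=\frac1d\sum_j\rho(u_j)$.

(ii) Let $z,\tilde z\in\mathcal R$, let $Y$ be the increment of $N$ under any coupling of one step, and put $\lambda=c_0k$. Then $\mathbb Ee^{-\lambda Y}\le3$. If $\nu\le R\le4\nu$, then $\mathbb Ee^{-\lambda Y}\le1$.

*Proof of Proposition A.1.* Write $N_m=N(z^m,u^m)$. On $\mathcal G_T$, the initial value of $R$ is at least $s_0^2/2>4\nu$, so $N_0>3\nu$. Let $S$ be the first time at which $N_m<2\nu$ or one of the chains is outside $\mathcal R$. For $m<S$, apply (ii) separately when $N_m\le3\nu$ and when $N_m>3\nu$. This gives
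$$\mathbb E[e^{-\lambda N_{m+1}}\mid\mathcal F^m]\le e^{-\lambda N_m}+3e^{-3\lambda\nu}.$$
Hence $\mathbb E[e^{-\lambda N_{T\wedge S}};\,N_0>3\nu]\le(3T+1)e^{-3\lambda\nu}$. By Markov's inequality, the probability that $\mathcal G_T$ holds and $N_m<2\nu$ for some $m\le T$ is at most $(3T+1)e^{-\lambda\nu}$. Finally, $N\ge2\nu$ implies $|u|^2\ge dR\ge\nu d$. ∎

*Proof of Lemma A.1.* Constants $C$ below do not depend on $\nu,\eta,\ell$ or $d$.

**Step 1: the test function.** For $|t|\ge10$ we have $G^2-\frac34t^2\ge(|t|-1)^2-\frac34t^2\ge1$. Take a smooth, compactly supported $\zeta:\mathbb R\to[0,1]$ equal to 1 on $[-10,10]$, and set
$$J(s,t)=\zeta(t)\big(G(s,t)^2-\tfrac34t^2\big)+1-\zeta(t)\ \le\ G(s,t)^2-\tfrac34t^2.$$
Since $\bar G(t)=t$, Jensen's inequality gives $\bar J(t)\ge\min(t^2/4,1)$. Also $\bar J(t)/t^2\to\Sigma+\frac14$ as $t\to0$. So for some $s_0\in(0,1]$,
$$\bar J(t)\ge\Sigma\min(t^2,4s_0^2)\quad\text{for all }t.$$

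Let $\rho$ be the square of a smooth odd function that equals $t$ on $[0,s_0]$, is concave on $[0,\infty)$, and is constant on $[2s_0,\infty)$. Then $\rho$ obeys the bounds in (i). Moreover, $t\rho'\le2\rho$ and $\bar J\ge\Sigma\rho$.

Choose $\beta\in(0,1/3)$ with $c_1:=(1-3\beta)\omega\gamma^2\Sigma-2\gamma>0$, and define
$$Q(s,t)=(1-3\beta)\omega\gamma^2J(s,t)-\gamma\rho'(t)G(s,t).$$
Then $\bar Q\ge c_1\rho$. Let $K(\cdot,t)$ be the periodic, mean-zero solution of
$$a_0\,\partial_{ss}K=\bar Q-Q.$$
The function $K$ is smooth and vanishes for large $|t|$, so it and all its derivatives are bounded. We set
$$N(z,u)=\frac1d\sum_j\big[\rho(u_j)+\ell^2K(z_j,u_j)\big].$$

**Step 2: size of the increments.** Put $A=\delta v_r$. Whether or not $r=\tilde r$,
$$A_j^2=\delta^2/d,\qquad B_j^2\le2|B|^2/d.\tag{5}$$
Also $\mathbb EA=M(z)/d$ and $\mathbb EB=(M(\tilde z)-M(z))/d$. By (R1) and (R2), both $|M(z)|$ and $|M(\tilde z)|$ are at most $C\sqrt d/\ell$.

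Let $D=\sqrt{3C_0k}/\ell$, so that $D/\sqrt d=\sqrt{3C_0}/k$. Let $\mathcal T$ be the event $\max(|\delta|,|\tilde\delta|)>D$. By (R4),
$$\mathbb P(\mathcal T)\le2e^{-2k},\qquad\mathbb E\big[|\delta|^3;\,|\delta|>D\big]\le D^3e^{-2k},$$
and likewise for $\tilde\delta$. Since $k\ge d^{1/9}$, for large $d$ we obtain
$$\mathbb E|B|^3\le2D\sigma^2+1,\qquad\ell^2\,\mathbb E|\delta|^3\le CD+1.\tag{6}$$

**Step 3: the drift.** At most $dR/s_0^2$ indices have $|u_j|>s_0$, and $\rho''(u_j)=2$ for all others. Taylor's formula and (5) give
$$\sum_j[\rho(u_j+B_j)-\rho(u_j)]\ge\rho'(u)\cdot B+(1-CR)|B|^2-C|B|^3/\sqrt d.$$
By (R2) and (6), the expectation of this sum is at least
$$-\frac\gamma d\sum_j\rho'(u_j)G(z_j,u_j)+(1-CR-C/k)\sigma^2-C(\eta+1/k).\tag{7}$$

Next, the increment of $K(z_j,u_j)$ equals
$$\partial_sK\,A_j+\partial_tK\,B_j+\tfrac12\partial_{ss}K\,A_j^2+O\big(|A_jB_j|+B_j^2+|A_j|^3\big).$$
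Multiply by $\ell^2$, sum over $j$, and take expectations.

- The linear terms contribute $O(\ell)$, by the bound on $M$.
- The term in $\partial_{ss}K$ contributes $\frac1d\sum_j(\bar Q-Q)(z_j,u_j)+O(\eta)$, by (5) and (R3).
- The remainder is at most $C\ell(1+\sigma^2)+C/k$ in absolute value, by (6) and $\ell^2|A||B|\le\ell(\ell^2\delta^2+|B|^2)$.

Choose $\nu<s_0^2/8$ so small that $CR\le\beta$ in (7) when $R\le4\nu$. For small $\eta$ and large $d$, the total coefficient of $\sigma^2$ is then at least $1-2\beta$. Keep $\beta\sigma^2$, and bound the remaining $(1-3\beta)\sigma^2$ from below using (R5) and $J\le G^2-\frac34t^2$. The terms in $J$ and $\rho'G$ combine to $Q$, which cancels $-Q$. Therefore
$$d\,\mathbb EY\ge\beta\sigma^2+c_1R-C(\eta+1/k).$$
Decrease $\eta$ and increase $d_0$ so that the last term is at most $c_1\nu/2$ and $\eta^2\sup|K|\le\nu$. Then (i) holds, and for some $c_2>0$,
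$$d\,\mathbb EY\ge c_2(1+\sigma^2)\qquad\text{whenever }\nu\le R\le4\nu.\tag{8}$$

**Step 4: fluctuations.** Let $\alpha,\tilde\alpha$ be the gradients of $dN$ with respect to $z,\tilde z$, viewing $N$ as a function of these two variables. Their entries are uniformly bounded. Hence $|Y|\le CD/\sqrt d\le C/k$ outside $\mathcal T$. Also
$$d|Y|\le|\alpha\cdot v_r||\delta|+|\tilde\alpha\cdot v_{\tilde r}||\tilde\delta|+C(|B|^2+\ell^2\delta^2).$$
Since $\mathbb E(\alpha\cdot v_r)^2=|\alpha|^2/d\le C$, and likewise for $\tilde\alpha$,
$$\mathbb E[Y^2;\mathcal T^c]\le\frac{CD^2}{d^2}(1+\sigma^2)\le\frac C{k^2d}(1+\sigma^2).$$

As $N$ is bounded, we can choose $c_0$ so that $|\lambda Y|\le1$ outside $\mathcal T$ and $|\lambda Y|\le k$ always. Then $\mathbb Ee^{-\lambda Y}\le e+2e^{-k}\le3$.

Finally, $e^{-w}-1+w$ is at most $w^2$ for $|w|\le1$, and at most $e^{|w|}$ in general. When (8) holds, this gives
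$$\mathbb Ee^{-\lambda Y}\le1-\frac\lambda d(1+\sigma^2)\Big(c_2-\frac Ck\Big)+2e^{-k}\le1$$
for large $d$. ∎

### A.2 The cost of coupling one step

The next lemma is used to verify (R5).

**Lemma A.2.** Put $g_i=v_i\cdot(M(\tilde z)-M(z))$. Let $\pi_i\in[0,1]$ bound both $\mathbb P(|\delta|\le2|g_i|\mid r=i)$ and $\mathbb P(|\tilde\delta|\le2|g_i|\mid\tilde r=i)$ from above. Then every coupling satisfies
$$\sigma^2\ge\frac1d\sum_i\frac{g_i^2}{1+\pi_i}.$$

*Proof.* For any $\theta\in\mathbb R^d$, we claim that
$$|B|^2\ge2\theta_{\tilde r}\tilde\delta-2\theta_r\delta-\tfrac12\theta_r^2\big(1+\mathbf 1_{|\delta|\le2|\theta_r|}\big)-\tfrac12\theta_{\tilde r}^2\big(1+\mathbf 1_{|\tilde\delta|\le2|\theta_{\tilde r}|}\big).$$
If $r=\tilde r$, this follows from $(\tilde\delta-\delta-\theta_r)^2\ge0$. Otherwise $|B|^2=\delta^2+\tilde\delta^2$. The quantity $\delta^2+2\theta_r\delta$ is always at least $-\theta_r^2$, and is nonnegative when $|\delta|>2|\theta_r|$. The same reasoning applies to $\tilde\delta^2-2\theta_{\tilde r}\tilde\delta$, which proves the claim.

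Now take $\theta_i=g_i/(1+\pi_i)$ and take expectations, using that $r$ and $\tilde r$ are each uniform. ∎

## Appendix B. Proof of Theorem 4.1

**The target.** Start from a 1-periodic function equal to $L$ on a fraction $1/(\kappa+1)$ of the period and to $\mu$ elsewhere. Its mean is $a=2L/(\kappa+1)$. Its variance divided by $a^2$ is $(\kappa-1)^2/(4\kappa)>(\kappa-2)/4$.

Let $\psi''$ be a slight mollification of this function, and normalize $a$ to 1 as in Appendix A. The normalized stepsize satisfies $\tau\ge200/(\kappa+1)$. Put $\gamma=1-e^{-\tau}$. Since $1-e^{-t}\ge t/(1+t)$,
$$\gamma\Sigma>\frac{50(\kappa-2)}{\kappa+201}>4.$$
Fix $\omega<1/2$ with $\omega\gamma\Sigma>2$.

We take $\Psi(s)=\ell^2\psi(s/\ell)$, where $\ell$ is a small constant chosen below. Constants $C$ do not depend on $\ell$, and $d$ is large in terms of $\ell$. Let $\mathcal R$ be defined by
$$\Big|\frac1d\sum_j\psi''(z_j)-1\Big|\le C\ell^2,\qquad\Big|\frac{|\nabla f(x)|^2}d-1\Big|\le C\ell,\qquad\max_i|\partial_if(x)|^2\le k.\tag{9}$$

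**The chains stay in $\mathcal R$.** Under $p$, the $z_j$ are independent. The density of each is $1+O(\ell^2)$ times that of $\mathcal N(0,\ell^{-2})$. Modulo 1, this Gaussian has density $1+O(e^{-2\pi^2/\ell^2})$. Hence $\mathbb E\psi''(z_j)=1+O(\ell^2)$.

Integration by parts gives $\ell^2\mathbb E\psi'(z_j)^2=\mathbb E\psi''(z_j)$, and $|\nabla f|^2=\ell^2\sum_j\psi'(z_j)^2$. By the inequalities of Hoeffding and Bernstein, the first two conditions in (9) fail with probability at most $e^{-cd}$.

Each $\partial_if$ is $L$-Lipschitz and has mean zero under $p$. By Gaussian concentration for strongly log-concave measures, the third condition fails with probability at most $2de^{-ck}$.

The $u_j^0$ are independent, with densities bounded by $C\ell$. For small $\ell$, at least half of them have modulus at least 1, except with probability $e^{-cd}$. Both chains are stationary under any adapted coupling, so a union bound gives
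$$\mathbb P(\mathcal G_T^c)\le(T+1)e^{-ck}.\tag{10}$$

**Verification of (R1)–(R5).** Condition (R1) follows from (9) and $|\chi|\le1$.

Fix a state in $\mathcal R$ and an index $i$. Put $U(t)=f(x+te_i)$ and $g=U'(0)$. Since $U''(t)=\frac1d\sum_j\psi''(z_j+tV_{ji}/\ell)$,
$$|U'(t)-g-t|\le C\ell^2|t|+Ct^2/(\ell\sqrt d).$$
Let $\bar X$ solve $\mathrm d\bar X_s=-(g+\bar X_s)\,\mathrm ds+\sqrt2\,\mathrm dB_s$ from 0, with the same Brownian motion as (1). Strong convexity gives
$$|X_s-\bar X_s|\le\int_0^se^{-\mu(s-t)}\,|U'(\bar X_t)-g-\bar X_t|\,\mathrm dt.$$
We have $\bar X_s\sim\mathcal N(-(1-e^{-s})g,\,1-e^{-2s})$ and $|g|\le d^{1/6}$. Thus, for large $d$,
$$\|X_s-\bar X_s\|_{L^2}\le C\ell^2(1+|g|)\quad\text{uniformly in }s.$$
It follows that
$$\mathbb EX_\tau=-\gamma g+O\big(\ell^2(1+|g|)\big),\qquad\mathbb EX_\tau^2=\gamma^2g^2+1-e^{-2\tau}+O\big(\ell^2(1+g^2)\big).$$
These estimates pass to the limit $\tau=\infty$.

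Now $\delta=X_\tau/\ell$, $g=\ell\,v_i\cdot\psi'(z)$, and $\gamma^2+1-e^{-2\tau}=2\gamma$. Combining the indices $i$ by means of (9) gives (R2) and (R3), with $a_0=\gamma$ and errors $C\ell$.

For (R4), let $t_*$ minimize $U$, so that $|t_*|\le|g|/\mu$. The function $H(t)=\exp(\mu(t-t_*)^2/4)$ satisfies
$$H''-U'H'\le\Big(\frac\mu2-\frac{\mu^2}4(t-t_*)^2\Big)H\le-\frac\mu2H+\mu.$$
Hence $\mathbb EH(X_\tau)\le\max(H(0),2)$, which gives $\mathbb E\exp(\mu X_\tau^2/8)\le2e^{g^2/(2\mu)}$. Since $g^2\le k$, Jensen's inequality yields (R4), with $C_0$ independent of $\ell$.

Finally, Lemma A.2 with $\pi_i=1$, the estimate for (R2), and Young's inequality give
$$\sigma^2\ge\frac{|M(\tilde z)-M(z)|^2}{2d}\ge\frac{\omega\gamma^2}d|G(z,u)|^2-C\ell^2.$$
Fix $\ell\le\eta$ so small that all the errors are at most $\eta$. Then (R1)–(R5) hold and $k\asymp d^{1/3}$. Proposition A.1 and (10) prove part (a).

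**Part (b).** Let $n=\lceil2d\log d\rceil$. The first $n$ indices cover all coordinates, except with probability at most $1/d$. Condition on such an index sequence, and let $\nu_x$ be the law of $x^n$ given $x^0=x$.

Every conditional density of $p$ is bounded by $(L/2\pi)^{1/2}$. Ordering the coordinates by their last update shows that $\nu_x$ has density at most $(L/2\pi)^{d/2}$. The mixture $\int\nu_x\,p(\mathrm dx)$ is $p$. Its entropy is at most $\frac d2\log(2\pi e/\mu)$, because its covariance is at most $I/\mu$. Consequently
$$\int\mathrm{KL}(\nu_x\,\|\,p)\,p(\mathrm dx)\le\frac d2\log(e\kappa).$$
By (2) and Pinsker's inequality, a further $Cd\log d$ steps reduce the mean total variation distance to $1/d$. Thus $\mathbb E\|P^m(x^0,\cdot)-p\|_{\rm TV}\le2/d$, and the triangle inequality completes the proof. ∎

## Appendix C. Proof of Theorem 4.2

The target of Appendix B has coordinate curvature near $L$ at rare points. We first modify it there.

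**Lemma C.1.** Under (4), there are a smooth convex $\psi$, a number $a\in[\mu,L_{\max}]$, a 1-periodic Lipschitz function $w$ with values in $[0,1]$, and a number $w_*>\bar w$, all independent of $d$, such that:

(i) $\psi(s)-as^2/2$ is 1-periodic, and $\tau\int_0^1(\psi''-a)^2>2a$.

(ii) For each power of two $d$ there is a smooth $F$ with $\mu I\preceq\nabla^2F\preceq LI$ and $v_i^\top\nabla^2F\,v_i\le L_{\max}$ for all $i$. The function $F(z)-a|z|^2/2$ is $\mathbb Z^d$-periodic, and
$$F(z)=\sum_j\psi(z_j)\quad\text{on }\mathcal O:=\Big\{z:\frac1d\sum_jw(z_j)<w_*\Big\}.$$

Normalize $a$ to 1. Then $\tau\le1$ and $\tau\Sigma>2$. We take
$$\ell=d^{-1/3},\qquad f(x)=\ell^2F(Vx/\ell),\qquad q_0=\mathcal N(0,\varsigma^2I),\qquad\varsigma^2=\frac2{2-\tau}.$$
Then $k=d^{1/9}$, and $f$ satisfies Assumption 3.1.

Write $\nabla F(z)=z+b(z)$. As a function of $z_j$, the entry $b_j$ is periodic, has mean zero, and has derivative at least $-1$. So $|b_j|\le1$ everywhere. On $\mathcal O$ we have $b=\chi$. The RC-LMC step is
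$$\delta=-\tau\,v_r\cdot(z+b(z))+\sqrt{2\tau}\,\xi/\ell.\tag{11}$$
We call (11) with $b$ replaced by 0 the *linear chain*. It preserves $q_0$ along every fixed index sequence.

**Lemma C.2.** Let $\mathcal B=\mathcal O^c\cup\{z:\max_i|v_i\cdot\chi(z)|>d^{1/4}\}$. For large $d$, RC-LMC started from $q_0$ satisfies $\mathbb P(z^m\in\mathcal B)\le e^{-k/2}$ for every $m$.

*Proof of Theorem 4.2.* Fix $\omega<1$ with $\omega\tau\Sigma>2$. Let $\mathcal R$ consist of the states with
$$z\notin\mathcal B,\qquad\Big|\frac{|x|^2}d-\varsigma^2\Big|\le d^{-1/20},\qquad\max_i|x_i|\le2\sqrt k.$$

Let $\bar x^m$ be the linear chain with the same initial point, indices and noise as $x^m$. When coordinate $i$ is updated, the difference $x_i-\bar x_i$ is replaced by
$$(1-\tau)(x_i-\bar x_i)-\tau\ell\,v_i\cdot b(z).$$
Until the chain enters $\mathcal B$, we therefore have $\max_i|x_i^m-\bar x_i^m|\le\ell d^{1/4}=d^{-1/12}$.

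Since $\bar x^m\sim q_0$, Gaussian tail bounds and Lemma C.2 show that each chain stays in $\mathcal R$ up to time $T$, except with probability $(T+1)e^{-ck}$. The $u_j^0$ are independent Gaussians with variance $2\varsigma^2/\ell^2\to\infty$. Thus (10) holds here too.

On $\mathcal R$, condition (R1) is immediate, and (R2) holds exactly with $\gamma=\tau$. By (11), $\ell^2\mathbb E\delta^2=2\tau+\tau^2\varsigma^2+o(1)$, which gives (R3). Given $r$, the variable $\ell\delta$ is Gaussian with variance $2\tau$ and mean at most $3\sqrt k$ in modulus. This gives (R4).

For (R5), put $t_i=v_i\cdot u$. The numbers $g_i=-\tau\,v_i\cdot G(z,u)$ of Lemma A.2 satisfy $|g_i+\tau t_i|\le2\tau d^{1/4}$. The conditional densities of $\delta$ and $\tilde\delta$ are at most $C\ell$, so we may take $\pi_i=\min(1,C\ell|g_i|)$. There are two cases.

- If $|t_i|\le d^{3/10}$, then $\pi_i=o(1)$.
- If $|t_i|>d^{3/10}$, then $g_i^2=(1+o(1))\tau^2t_i^2$, so $g_i^2/2\ge g_i^2-\frac34\tau^2t_i^2\ge0$.

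In both cases, for large $d$,
$$\frac{g_i^2}{1+\pi_i}\ge\omega\big(g_i^2-\tfrac34\tau^2t_i^2\big).$$
Summing over $i$ gives (R5). Proposition A.1 now proves the theorem, since $|x-y|=\ell|u|$ and $\ell\sqrt d=d^{1/6}$. ∎

### C.1 Proof of Lemma C.1

Put
$$\vartheta=\frac{L_{\max}-\mu}{L-\mu},\qquad n_0=2\log(e/\vartheta),\qquad\alpha=\frac{\vartheta}{6n_0}.$$
Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(s)=\mathbf 1\{\operatorname{dist}(s,\mathbb Z)\le\alpha/2\}$. Then $\phi(s)-\alpha s^2/2$ is periodic. Set
$$w(s)=\min\{1,\ 3\alpha/\operatorname{dist}(s,\mathbb Z)\}.$$
Since $\log n_0<n_0/2$,
$$\bar w=6\alpha\log\frac e{6\alpha}=\frac\vartheta{n_0}\Big(\frac{n_0}2+\log n_0\Big)<\vartheta.$$

The average of $\phi''$ over any interval with endpoint $s$ is at most $w(s)$. To see this, we may assume $t=\operatorname{dist}(s,\mathbb Z)>3\alpha$. The average vanishes if the interval has length less than $t/2$. Otherwise it is at most $\alpha(1+2/t)\le3\alpha/t$.

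It follows that for every $y\in\mathbb R^d$,
$$U_y(z):=\sum_j\Big[\phi(y_j)+\phi'(y_j)(z_j-y_j)+\tfrac12w(y_j)(z_j-y_j)^2\Big]\ \ge\ \Phi_0(z):=\sum_j\phi(z_j),$$
with equality at $z=y$. Let $\mathcal Y=\{y:\frac1d\sum_jw(y_j)\le\vartheta\}$, which is nonempty. Define
$$\Phi(z)=\inf\sum_n\lambda_nU_{y^{(n)}}(z^{(n)}),$$
where the infimum runs over finite convex combinations $z=\sum_n\lambda_nz^{(n)}$ and points $y^{(n)}\in\mathcal Y$. The function $\Phi$ is finite and convex. It satisfies $\Phi\ge\Phi_0$, with equality on $\mathcal Y$.

Shifting all the $z^{(n)}$ by $\pm h$ gives
$$\Phi(z+h)+\Phi(z-h)-2\Phi(z)\le\sup_{y\in\mathcal Y}\sum_jw(y_j)h_j^2.$$
The right side is at most $|h|^2$ for every $h$, and at most $\vartheta|h|^2$ when $h$ is parallel to some $v_i$.

For $h\in\mathbb Z^d$, we have $\mathcal Y+h=\mathcal Y$ and
$$U_{y+h}(z+h)=U_y(z)+\alpha h\cdot z+\alpha|h|^2/2.$$
Hence $\Phi(z)-\alpha|z|^2/2$ is periodic.

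Let $\varphi$ be a smooth, even probability density with small support. Set $w_*=(\bar w+\vartheta)/2$, $a=\mu+\alpha(L-\mu)$, and
$$F=\tfrac\mu2|z|^2+(L-\mu)\,\Phi*\varphi^{\otimes d},\qquad\psi=\tfrac\mu2s^2+(L-\mu)\,\phi*\varphi.$$
Since $w$ is Lipschitz, $\mathcal O+\operatorname{supp}\varphi^{\otimes d}\subset\mathcal Y$ once the support is small enough, independently of $d$. This proves (ii).

As the support shrinks, $\int_0^1(\psi''-a)^2\to\alpha(1-\alpha)(L-\mu)^2$. Since $\alpha\le\vartheta$ and $\vartheta\ge1/\kappa$,
$$\frac{2a}{\alpha(1-\alpha)(L-\mu)^2}=\frac2{(1-\alpha)(L-\mu)}\Big(1+\frac{12\log(e/\vartheta)}{\kappa_{\max}-1}\Big)\le\tau_*<\tau.$$
This proves (i) for a sufficiently small support. ∎

### C.2 Proof of Lemma C.2

Let $n=\lceil kd\rceil$ and $m_0=\max(0,m-n)$. Let $\mathbb Q$ be the law of the process that follows RC-LMC up to time $m_0$ and the linear chain from $m_0$ to $m$. Let $\mathcal E$ be the event that $m_0=0$ or that every index is drawn between these times. Then $\mathbb P(\mathcal E^c)\le de^{-k}$.

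Under $\mathbb Q$, condition on an index sequence in $\mathcal E$, and also on $z^{m_0}$ if $m_0>0$. Then $z^m$ is Gaussian with covariance at least $2\tau\ell^{-2}I$. For $m_0=0$ this uses $\varsigma^2\ge2\tau$.

We can therefore write $z^m$ as a random shift plus independent $\mathcal N(0,2\tau\ell^{-2})$ entries. Given the shift, the $z_j^m$ are independent, and their densities modulo 1 are $1+O(e^{-c/\ell^2})$. Hoeffding's inequality gives
$$\mathbb Q(\{z^m\in\mathcal B\}\cap\mathcal E)\le3d\,e^{-c\sqrt d}.\tag{12}$$

Put $\theta_l=-\ell\sqrt{\tau/2}\;v_{r^l}\cdot b(z^l)$. Under $\mathbb P$, with sums over $m_0\le l<m$,
$$\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\sum_l\big(\theta_l\xi^l-\tfrac12\theta_l^2\big)+\sum_l\theta_l^2.$$
The exponential of the first sum has mean 1, so that sum exceeds $k$ with probability at most $e^{-k}$.

For the second sum, let $Z_l=(v_{r^l}\cdot b(z^l))^2/d$. Since $|b|^2\le d$, the variable $Z_l$ lies in $[0,1]$ and has conditional mean at most $1/d$. Using $e^t\le1+2t$ on $[0,1]$, we get $\mathbb E\exp(\sum_lZ_l)\le e^{2n/d}$. Thus $\sum_lZ_l\le4k$, except with probability $e^{-k}$. On that event,
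$$\sum_l\theta_l^2\le2\ell^2dk=2d^{4/9}.$$

The log-likelihood ratio is therefore at most $3d^{4/9}$, except with probability $2e^{-k}$. Combining this with (12),
$$\mathbb P(z^m\in\mathcal B)\le3d\,e^{3d^{4/9}-c\sqrt d}+(d+2)e^{-k}\le e^{-k/2}$$
for large $d$. ∎

## Appendix D. Proof of Theorem 4.3

We use the stationary reference process of Ding et al. As in the analysis of coordinate descent (Nesterov, 2012), we add a multiple of $f$ to the squared distance. Put $E_m=\mathbb Ef(x^m)-\min f$ and $\Gamma_m=\mathbb E|\nabla f(x^m)|^2$.

Draw $y\sim p$, and let $x=S(y)$, where $S$ is the Brenier map from $p$ to $q_m$. The map $S$ is monotone, and $\Delta=x-y$ satisfies $\mathbb E|\Delta|^2=W_m^2$. Given $r=i$, let $y_s$ follow (1) from $y$, and update $x$ with $\sqrt\tau\,\xi=B_\tau$. Then $y_\tau\sim p$, and
$$\Delta_i'=\Delta_i-\tau\,\partial_if(x)+\int_0^\tau\partial_if(y_s)\,\mathrm ds.\tag{13}$$

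Write $D_s=\partial_if(y_s)-\partial_if(y)$. By reversibility, $(y,y_s)$ is exchangeable. Hence every $A\in L^2(p)$ satisfies
$$\mathbb E[A(y)D_s]=-\tfrac12\mathbb E\big[(A(y_s)-A(y))D_s\big].\tag{14}$$
The vector $y_s-y$ is parallel to $e_i$, and both $S$ and $\nabla f$ are monotone. So (14) gives $\mathbb E[x_iD_s]\le0$ and $\mathbb E[y_iD_s]\le0$.

The second inequality, stationarity, and $\mathbb E[y_i\partial_if(y)]=1$ imply
$$\mathbb E|y_s-y|^2=2\int_0^s\mathbb E[y_i\,\partial_if(y_t)]\,\mathrm dt\le2s.$$
Using (14) once more,
$$\mathbb E[\Delta_iD_s]\le-\mathbb E[y_iD_s]\le\tfrac12L_{\max}\mathbb E|y_s-y|^2\le L_{\max}s.$$

Integration by parts gives $\mathbb E_p(\partial_if)^2=\mathbb E_p\partial_{ii}f\le L_{\max}$. Squaring (13), we obtain
$$\mathbb E|\Delta'|^2\le W_m^2-2\tau\,\mathbb E\big[\Delta_i(\partial_if(x)-\partial_if(y))\big]+2\tau^2\mathbb E(\partial_if(x))^2+3L_{\max}\tau^2.$$
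Averaging over $i$ and using strong convexity,
$$W_{m+1}^2\le\Big(1-\frac{2\mu\tau}d\Big)W_m^2+\frac{2\tau^2}d\Gamma_m+3L_{\max}\tau^2.$$
Since $\tau L_{\max}\le1$, Taylor's formula along the updated coordinate gives
$$E_{m+1}\le E_m-\frac\tau{2d}\Gamma_m+L_{\max}\tau.$$
Add $8\tau$ times this inequality to the previous one, and use $\Gamma_m\ge2\mu E_m$. The result is
$$W_{m+1}^2+8\tau E_{m+1}\le\Big(1-\frac{\mu\tau}{2d}\Big)\big(W_m^2+8\tau E_m\big)+11L_{\max}\tau^2.$$
Iterating proves the theorem. ∎

## Appendix E. Proof of Corollary 4.1

For a continuous nonnegative cost, optimal couplings can be selected measurably in their marginals (Villani, 2009, Corollary 5.22). This yields a Markovian coupling with $\mathbb E\varrho(x^T,y^T)\le Ae^{-T/A}$. For $T=\lceil A\log(2A^2)\rceil$, Markov's inequality gives $\mathbb P(|x^T-y^T|\ge1)\le1/2$.

For large $d$, the distances in Theorems 4.1 and 4.2 exceed 1. Those theorems then force $(T+1)e^{-ck}\ge1/2$, and hence $A\ge e^{ck/2}$. ∎
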